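# Hierarchical clustering as apportionment in high-dimensional settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, a narrow sample can absorb a wider one point by point. We ask which cluster receives the points when several compete for them. First, let the sample sizes be fixed, the distances concentrated, and the competitors sufficiently narrow and well separated. Single linkage gives every point to the nearest competitor, if it is unique. Average linkage follows Adams' method of apportionment when the wide sample is small enough, but can divide only a bounded number of points. Ward's linkage follows the Huntington–Hill method, whatever the size of the wide sample. Next, consider any fixed number of Gaussian populations with distinct total variances, comparable sample sizes and means at the critical scale. Barring ties, we find the limit of Ward's dendrogram as the dimension $d$ and the sample size $n$ grow together. Our growth condition reads $n^{4/3}\log n=o(d)$ for fixed spherical variances.

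## 1 Introduction

Agglomerative hierarchical clustering starts from single observations and repeatedly combines the two nearest clusters. It is routinely applied to gene expression data, whose dimension $d$ far exceeds the sample size $n$. For such high-dimension, low-sample-size (HDLSS) data, Hall et al. [5] showed that distances concentrate at values which depend on variances as well as means. Borysov et al. [2] classified the resulting dendrograms for two populations. In their behavior (A), the two samples meet only at the last step. In their behavior (B), the narrower sample is completed first and then absorbs the other one point at a time. Kimes et al. [7] tested the significance of hierarchical clusters. Terada [11] and Sarkar and Ghosh [10] changed the dissimilarity to cope with distance concentration.

Egashira et al. [3] located the boundary between (A) and (B) under moment conditions. Let $\Delta$ be the squared distance between the means, $\Delta_\Sigma$ the difference of the total variances, and $n_1$ the size of the narrower sample. The boundary is $\Delta_\Sigma=\Delta$ for single and average linkage, and $\Delta_\Sigma=n_1\Delta$ for Ward's linkage. Egashira et al. [4] also studied growing sample sizes and more than two populations.

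Behavior (B) raises a question that does not arise with two populations. *If several narrow samples are each able to absorb the same wide sample, which of them receives its points?* We know of no earlier treatment of this question, although we have not seen the full text of [4].

In this paper, we show that the wide sample can be torn apart, and that the sizes of its parts follow classical rules for allocating seats in a parliament. Section 3.1 proves this for fixed sample sizes and well separated competitors. Section 3.2 determines the limit of Ward's dendrogram for Gaussian populations with distinct total variances, when $n$ grows sufficiently slowly with $d$ and no tie occurs. In that limit, each population either forms its own cluster or is distributed among the existing clusters by a square-root law. Proofs are given in the Appendix.

## 2 Formulation of Hierarchical Clustering

### 2.1 Linkage function

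For a set $A$ of observations, let $n_A$ be its size and $\bar{\boldsymbol x}_A$ its mean. The single linkage $D_1(A,B)$ is the minimum of $\|\boldsymbol x-\boldsymbol y\|$ over $\boldsymbol x\in A$ and $\boldsymbol y\in B$. The average linkage $D_2(A,B)$ is the mean of these distances. Ward's linkage [12] is

$$D_3(A,B)=\sqrt{\frac{2n_An_B}{n_A+n_B}}\,\|\bar{\boldsymbol x}_A-\bar{\boldsymbol x}_B\|.$$

Each step of the algorithm combines a pair of clusters with the smallest linkage.

### 2.2 Populations and compositions

Fix $k\ge2$. For $i=1,\dots,k$, let $X_i$ be an i.i.d. sample of size $n_i$ from a $d$-variate population with mean $\boldsymbol\mu_i$ and covariance matrix $\boldsymbol\Sigma_i$. The samples are independent. Put $n=\sum_i n_i$, $\Delta_{ij}=\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2$ and $\Delta_\Sigma=\mathrm{tr}(\boldsymbol\Sigma_k)-\mathrm{tr}(\boldsymbol\Sigma_1)>0$. We assume throughout that, as $d\to\infty$,

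$$\sigma_{i,d}=\frac{\mathrm{tr}(\boldsymbol\Sigma_i)-\mathrm{tr}(\boldsymbol\Sigma_1)}{\Delta_\Sigma}\to\sigma_i,\qquad 0=\sigma_1\le\dots\le\sigma_k=1.$$

We measure heights in Ward's dendrogram by

$$W(A,B)=\{D_3(A,B)^2/2-\mathrm{tr}(\boldsymbol\Sigma_1)\}/\Delta_\Sigma .$$

This satisfies the Lance–Williams recursion [8]

$$(n_A+n_B+n_C)W(A\cup B,C)=(n_A+n_C)W(A,C)+(n_B+n_C)W(B,C)-n_CW(A,B),\tag{2.1}$$

so successive heights never decrease. The *clusters at height $h$* are those present after all merges of height at most $h$.

The rescaled means will be represented by points $\nu_1,\dots,\nu_k\in\mathbb R^q$. A *composition* is a nonzero vector $a\in[0,\infty)^k$ recording how much of each population a cluster contains. Let $e_j$ be the $j$th unit vector and $|a|=\sum_ia_i$. Let $\nu(a)$ and $\sigma(a)$ be the averages of the $\nu_i$ and the $\sigma_i$ with weights $a_i/|a|$. The noise-free version of $W$ is

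$$w(a,b)=\frac{|a||b|\,\|\nu(a)-\nu(b)\|^2+|b|\sigma(a)+|a|\sigma(b)}{|a|+|b|}.$$

It also satisfies (2.1), with $|a|$ in place of $n_A$. Define

$$S_j(a)=\sum_ia_i(\nu_i-\nu_j),\qquad V_j(a)=\sum_ia_i(\sigma_j-\sigma_i)-\|S_j(a)\|^2.$$

Neither quantity changes when a multiple of $e_j$ is added to $a$. Expanding the square gives

$$(|a|+|b|)\{w(a,b)-\sigma_j\}=-\frac{|b|}{|a|}V_j(a)-\frac{|a|}{|b|}V_j(b)-2S_j(a)^TS_j(b).\tag{2.2}$$

In particular,

$$w(a,te_j)=\sigma_j-\frac{t\,V_j(a)}{|a|(|a|+t)}.\tag{2.3}$$

Thus $V_j(a)>0$ means that points of $X_j$ prefer the cluster $a$ to each other.

### 2.3 Apportionment

Suppose that $r$ parties have votes $v_i\ge0$, not all zero, and initially hold $n_1,\dots,n_r$ seats. Further seats are awarded one at a time. Let $m_i$ be the number currently held by party $i$.

1. *Adams' method* gives the next seat to a party maximizing $v_i/m_i$.
2. The *Huntington–Hill method* gives it to a party maximizing $v_i/\sqrt{m_i(m_i+1)}$.

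Ties may be broken in any way. The second method is used for the United States House of Representatives; see Huntington [6] and Balinski and Young [1]. Wright [13] observed that it also solves Neyman's allocation problem in stratified sampling.

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

## 3 Asymptotic behaviors

### 3.1 Fixed sample sizes

Let $k=r+1$ with $r\ge2$. We consider the following extension of behavior (B).

**(C):** The clusters $X_1,\dots,X_r$ are completed first. Then the points of $X_k$ are added one at a time, each to one of these $r$ clusters. No two of the $r$ clusters are combined until $X_k$ is exhausted.

Let $K_i=\mathrm{Var}(\|\boldsymbol x-\boldsymbol\mu_i\|^2)$ for $\boldsymbol x\in X_i$. As $d\to\infty$ with all sample sizes fixed, we assume for all $i,j$:

**(A-i):** $\mathrm{tr}(\boldsymbol\Sigma_i^2)/\Delta_\Sigma^2\to0$ and $K_i/\Delta_\Sigma^2\to0$;

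**(A-ii):** $\Delta_{ij}/\Delta_\Sigma\to\|\nu_i-\nu_j\|^2$ and $\mathrm{tr}(\boldsymbol\Sigma_1)/\Delta_\Sigma\to\omega\in[0,\infty]$.

The moment conditions (A-i) are those of [3]. Put $g(x)=\sqrt{2\omega+x}$ if $\omega<\infty$, and $g(x)=x$ otherwise. Let

$$\gamma_{ij}=g(\|\nu_i-\nu_j\|^2+\sigma_i+\sigma_j),\qquad u_i=n_i(\gamma_{kk}-\gamma_{ik})\quad(i\le r).$$

**Theorem 3.1.** *Assume (A-i), (A-ii) and $\sigma_r<1/2$. Suppose that $\gamma_{il}>\gamma_{kk}$ for all $i<l\le r$, and that some $u_i$ is positive. The following hold with probability tending to 1.*

*(1) Under single linkage, if $\gamma_{ik}$ has a unique minimizer $i\le r$, then (C) occurs and all of $X_k$ is added to $X_i$.*

*(2) Under average linkage, if $n_k\max_ju_j<n_in_l(\gamma_{il}-\gamma_{kk})$ for all $i<l\le r$, then (C) occurs and $X_k$ is allocated by Adams' method with votes $u_i^+$.*

*(3) Under average linkage, all but at most $N_0$ points of $X_k$ are added consecutively to a single growing cluster. The constant $N_0$ does not depend on $n_k$.*

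Single and average linkage have the same boundary for two populations, but they differ for three. Take Gaussian populations with $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2=\boldsymbol I_d$ and $\boldsymbol\Sigma_3=2\boldsymbol I_d$, sample sizes $(5,5,20)$, and $(\nu_1,\nu_2,\nu_3)=(-0.9,0.901,0)$. Single linkage divides $X_3$ as $20:0$, and average linkage divides it as $10:10$.

Part (3) holds because the absorbed points eventually pull the competitors together. This does not happen under Ward's linkage.

**Theorem 3.2.** *Assume (A-i), (A-ii) and $\sigma_r<1/2$. Suppose that $w(n_ie_i,n_le_l)>1$ for all $i<l\le r$, and that*

$$v_i=\sqrt{n_i\,(1-\sigma_i-n_i\|\nu_i-\nu_k\|^2)^+}$$

*is positive for some $i\le r$. Then, for every fixed $n_k$, with probability tending to 1, Ward's linkage has behavior (C) and allocates $X_k$ by the Huntington–Hill method with votes $v_i$.*

The vote $v_i$ is positive exactly when the pair $X_i,X_k$ lies strictly on the (B) side of the boundary in [3]. For two populations, only the sign of the margin from that boundary decides between (A) and (B). For more populations, its size decides the shares.

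With the covariance matrices above, take sample sizes $(5,5,30)$ and $(\nu_1,\nu_2,\nu_3)=(-0.3,0.4,0)$. Then $v_1^2=2.75$, $v_2^2=1$ and $w(5e_1,5e_2)=1.225$. With probability tending to 1, the top split of Ward's dendrogram cuts $X_3$ into exactly 20 and 10 points.

### 3.2 Growing sample sizes

We now allow any $k\ge2$ and drop the separation hypotheses. Several populations may then be divided, and clusters may merge in between. As $d\to\infty$ and $n\to\infty$, we assume for all $i,j$:

**(A-iii):** the populations are Gaussian, $\sigma_1<\dots<\sigma_k$, $n_i/n\to p_i>0$, and $n\Delta_{ij}/\Delta_\Sigma\to\|\nu_i-\nu_j\|^2$;

**(A-iv):** $n^{4/3}\log n\,\{\mathrm{tr}(\boldsymbol\Sigma_i^2)/\Delta_\Sigma^2+\lambda_{\max}(\boldsymbol\Sigma_i)/\Delta_\Sigma\}\to0$.

Assumption (A-iii) puts the means on the scale of Ward's boundary. If $\boldsymbol\Sigma_i=c_i\boldsymbol I_d$ with fixed $0<c_1<\dots<c_k$, then (A-iv) reads $n^{4/3}\log n=o(d)$. This permits $n/\sqrt d\to\infty$, in which case every $\Delta_{ij}$ is much smaller than the standard deviation of a single squared distance.

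The composition of a cluster now means its vector of counts divided by $n$. We define a list $\mathcal L_h$ of compositions. It is empty for $h<0$ and changes as follows when $h$ increases.

**(R1):** When $h$ reaches $w(a,b)$ for two members $a,b$, they are replaced by $a+b$.

**(R2):** At $h=\sigma_j$, if every member has $V_j(a)<0$, then $p_je_j$ is added to the list.

**(R3):** At $h=\sigma_j$, if some member has $V_j(a)>0$, then every member $a$ is replaced by $a+t_ae_j$, where

$$t_a=\Big(\theta\sqrt{V_j(a)^+}-|a|\Big)^+$$

and $\theta>0$ is the unique number with $\sum_at_a=p_j$.

We say that a *tie* occurs if two pairs qualify for (R1) at once, if a pair qualifies at some $h=\sigma_j$, or if $\max_aV_j(a)=0$ at $h=\sigma_j$. Lemma A.1 shows that the process is well defined until a tie occurs. For $k=2$, a tie means $\Delta_\Sigma/(n_1\Delta_{12})\to1$.

**Theorem 3.3.** *Assume (A-iii) and (A-iv). Fix $h$ such that no tie occurs up to $h$ and no rule is applied at $h$. With probability tending to 1, Ward's clusters at height $h$ are the single points of those $X_j$ with $\sigma_j>h$, together with one cluster for each member of $\mathcal L_h$. The compositions of the latter clusters converge in probability to the members of $\mathcal L_h$.*

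*Moreover, if (R3) is applied at $\sigma_j<h$, the largest cluster of the dendrogram contained in $X_j$ has size $o_P(n)$.*

Thus each population either forms a cluster of its own, up to $o_P(n)$ points, or is entirely distributed among older clusters. The next result describes how far this division can go.

**Corollary 3.4.** *The limit in Theorem 3.3 has the following properties.*

*(1) If $\nu_1,\dots,\nu_k\in\mathbb R^q$, each application of (R3) divides a population among at most $q+1$ clusters. This bound is attained for every $q\ge1$.*

*(2) Let $2\le r<k$, and prescribe any $t_{ij}>0$ for $i\le r<j$ with $\sum_it_{ij}=p_j$. There are spherical Gaussian populations for which no tie occurs up to height 1 and, just above that height, the list is*

$$\Big\{p_ie_i+\sum_{j>r}t_{ij}e_j:\ i=1,\dots,r\Big\}.$$

By (2), the wide populations can have any positive limiting contingency table against Ward's $r$ clusters. We do not claim that the exponent $4/3$ in (A-iv) is optimal, and we do not treat ties or equal values of $\sigma_j$ when $n$ grows.

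## Appendix

### A.1 Proofs of Theorems 3.1 and 3.2

Let $\boldsymbol x\in X_i$ and $\boldsymbol y\in X_j$ be distinct observations. Under (A-i) and (A-ii), the quantities $K_i$, $\mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)$ and $(\boldsymbol\mu_i-\boldsymbol\mu_j)^T\boldsymbol\Sigma_i(\boldsymbol\mu_i-\boldsymbol\mu_j)$ are all $o(\Delta_\Sigma^2)$. Chebyshev's inequality gives

$$\{\|\boldsymbol x-\boldsymbol y\|^2-2\,\mathrm{tr}(\boldsymbol\Sigma_1)\}/\Delta_\Sigma=\|\nu_i-\nu_j\|^2+\sigma_i+\sigma_j+o_P(1).$$

Each $W(A,B)$ is a fixed linear combination of these quantities, so it converges to $w$ evaluated at the count vectors. After a common increasing affine change of scale, $\|\boldsymbol x-\boldsymbol y\|$ converges to $\gamma_{ij}$.

There are finitely many linkage values. With probability tending to 1, every strict inequality between their limits holds for the data. The algorithm then performs a valid run on the limiting values, with some way of breaking ties. It suffices to analyze all such runs.

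**Proof of Theorem 3.1.** A pair of clusters inside one $X_i$, $i\le r$, has linkage $g(2\sigma_i)<g(1)$. All other distances are at least $g(1)$. Hence $X_1,\dots,X_r$ are completed first.

(1) The cluster containing $X_i$ has linkage $\gamma_{ik}$ with every remaining point of $X_k$. All other linkage values stay strictly larger.

(2) For a cluster $A$ with count vector $a$, put $u(A)=\sum_ia_i(\gamma_{kk}-\gamma_{ik})$. Its linkage with a remaining point of $X_k$ is $\gamma_{kk}-u(A)/n_A$, and absorbing that point does not change $u(A)$. If $X_i$ and $X_l$ have grown into clusters $C_i,C_l$ of sizes $m_i,m_l$, then

$$m_im_l\{D_2(C_i,C_l)-\gamma_{kk}\}=n_in_l(\gamma_{il}-\gamma_{kk})-u_i(m_l-n_l)-u_l(m_i-n_i)>0.$$

So the next merge adds a point to a cluster maximizing $u_i/m_i$.

(3) Call $A$ active if $u(A)>0$. While a single point of $X_k$ remains, the next merge has linkage below $\gamma_{kk}$. A sample $X_l$ with $u_l\le0$ is at distance at least $\gamma_{kk}$ from every outside point. Hence each merge either adds a point to an active cluster or combines two active clusters.

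For active clusters $A,B$ with count vectors $a,b$,

$$D_2(A,B)=\gamma_{kk}-\frac{u(A)}{n_A}-\frac{u(B)}{n_B}+\frac{c(A,B)}{n_An_B},\qquad c(A,B)=\sum_{i,l\le r}a_ib_l(\gamma_{il}-\gamma_{ik}-\gamma_{lk}+\gamma_{kk}).$$

If $A$ absorbs a point while $B$ exists, then $D_2(A,B)\ge\gamma_{kk}-u(A)/n_A$. This gives $n_A\le c(A,B)/u(B)\le M$, for a constant $M$ not depending on $n_k$. The cluster containing a given $X_i$ can make at most $M$ such absorptions. So at most $rM$ points are absorbed while two active clusters exist, and a single active cluster takes the rest. ∎

**Proof of Theorem 3.2.** Suppose that all merges so far have been inside the narrow samples. Let $l\le r$ be the smallest index for which $X_l$ is incomplete. A pair inside $X_l$ has height $\sigma_l<1/2$, while any pair involving a point of $X_k$ has height at least $1/2$. Consider clusters $A\subset X_i$ and $B\subset X_j$ with $i<j\le r$.

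- If $i\ge l$, their height exceeds $\sigma_l$, since the hypothesis forces $\nu_i\ne\nu_j$.
- If $j<l$, then $A=X_i$ and $B=X_j$, so their height exceeds 1.
- If $i<l\le j$, then $A=X_i$. By (2.3), the sign of $w(n_ie_i,te_j)-\sigma_j$ does not depend on $t$, and it is positive at $t=n_j$. So their height exceeds $\sigma_j\ge\sigma_l$.

Thus $X_1,\dots,X_r$ are completed first.

Suppose inductively that these clusters have grown to sizes $m_i$ by the stated method, and that a point of $X_k$ remains. Write $V^{(i)}=V_k(n_ie_i)$ and

$$\pi=\max_i\frac{V^{(i)}}{m_i(m_i+1)}>0.$$

By (2.3), the lowest absorption has height $1-\pi$ and is a Huntington–Hill step. Two points of $X_k$ have height 1. It remains to show that any two of the $r$ clusters have height above $1-\pi$.

Label them 1 and 2 so that $t=m_2/m_1\le t_0=n_2/n_1$, and put $f(x)=xV^{(1)}+V^{(2)}/x$. By (2.2) and $w(n_1e_1,n_2e_2)>1$, it suffices to prove

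$$f(t)\le f(t_0)+(m_1+m_2)\pi.\tag{A.1}$$

This is clear if $t=t_0$. Otherwise cluster 1 has absorbed a point. Since $\pi$ never increases, $V^{(1)}\ge\pi m_1(m_1-1)>0$.

If $V^{(1)}/m_1^2\ge V^{(2)}/m_2^2$, then $f'\ge0$ on $[t,t_0]$, and (A.1) follows. Otherwise $V^{(2)}>0$, so $f(t_0)\ge2v_1v_2$, while

$$f(t)-2v_1v_2=m_1m_2\Big(\frac{v_2}{m_2}-\frac{v_1}{m_1}\Big)^2\le m_1m_2\Big(\frac{v_2^2}{m_2^2}-\frac{v_1^2}{m_1^2}\Big).$$

Now $v_2^2/m_2^2\le\pi(1+1/m_2)$ and $v_1^2/m_1^2\ge\pi(1-1/m_1)$, which gives (A.1). ∎

### A.2 Three lemmas

**Lemma A.1.** *Suppose that $w(a,b)>\sigma_j$. For $\theta\ge0$, add multiples of $e_j$ to $a$ and $b$ so that their totals become $m_a=\max\{|a|,\theta\sqrt{V_j(a)^+}\}$ and likewise $m_b$. Then $(m_a+m_b)(w-\sigma_j)$, evaluated at the new compositions, is positive and nondecreasing in $\theta$.*

*Consequently, in the absence of ties, all pairs in the list have $w>h$ just after a rule is applied at $h$.*

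*Proof.* By (2.2), the partial derivative of this quantity in $m_a$ is $m_b\{V_j(a)/m_a^2-V_j(b)/m_b^2\}$. Whenever $m_a$ is increasing, $V_j(a)/m_a^2=\theta^{-2}\ge V_j(b)/m_b^2$. The same holds with $a,b$ exchanged. This proves the first assertion, and the second for (R3). For (R1) use (2.1), and for (R2) use (2.3). ∎

Index all observations by $s=1,\dots,n$. For a given $j$, define $n\times n$ matrices by

$$\Gamma_{st}=\{(\boldsymbol x_s-\boldsymbol\mu_j)^T(\boldsymbol x_t-\boldsymbol\mu_j)-\mathrm{tr}(\boldsymbol\Sigma_1)1(s=t)\}/\Delta_\Sigma,\qquad G=\Gamma-E(\Gamma).$$

Write $G(A,B)=\sum_{s\in A,t\in B}G_{st}$, and similarly for $\Gamma$. Let $G_U$ be the principal submatrix on a set $U$. Matrix norms are operator norms.

**Lemma A.2.** *Under (A-iii) and (A-iv), there is a deterministic $\tau\ge1/n$ with $n^2\tau^3\to0$ such that, with probability tending to 1, $\|G_U\|\le\tau\sqrt{n_U}$ for all $U$ and all $j$.*

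*Proof.* Let $\tau_0^2=\log n\,\max_i\{\mathrm{tr}(\boldsymbol\Sigma_i^2)/\Delta_\Sigma^2+\lambda_{\max}(\boldsymbol\Sigma_i)/\Delta_\Sigma\}$, so that $\tau_0=o(n^{-2/3})$. Fix a unit vector $z$ supported on $m$ indices, and write $\sum_sz_s(\boldsymbol x_s-\boldsymbol\mu_j)=\boldsymbol\xi+\boldsymbol y$, where $\boldsymbol\xi$ is the mean. Then $\|\boldsymbol\xi\|^2\le n\max_i\Delta_{ij}=O(\Delta_\Sigma)$, and $\boldsymbol y\sim N(\boldsymbol0,\boldsymbol\Sigma)$ for a convex combination $\boldsymbol\Sigma$ of the $\boldsymbol\Sigma_i$. Also

$$\Delta_\Sigma\,z^TGz=\|\boldsymbol y\|^2-\mathrm{tr}(\boldsymbol\Sigma)+2\boldsymbol\xi^T\boldsymbol y.$$

Lemma 1 of Laurent and Massart [9] gives, for $x>0$,

$$P\Big(\big|\|\boldsymbol y\|^2-\mathrm{tr}(\boldsymbol\Sigma)\big|>2\sqrt{x\,\mathrm{tr}(\boldsymbol\Sigma^2)}+2x\lambda_{\max}(\boldsymbol\Sigma)\Big)\le2e^{-x}.$$

The event $|\boldsymbol\xi^T\boldsymbol y|>\|\boldsymbol\xi\|\sqrt{2x\lambda_{\max}(\boldsymbol\Sigma)}$ also has probability at most $2e^{-x}$. Take $x=3m\log n$. Outside an event of probability $4n^{-3m}$, we obtain $|z^TGz|=O(\tau_0\sqrt m+\tau_0^2m)=O(\tau_0\sqrt m)$.

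The unit sphere of $\mathbb R^m$ has a $1/4$-net of at most $9^m$ points, and $\|G_U\|$ is at most twice the maximum of $|z^TGz|$ over that net. Since $\sum_{m\ge1}(9n)^mn^{-3m}\to0$, we may take $\tau=\max(C\tau_0,1/n)$ for a large constant $C$. ∎

The next lemma is the dyadic argument of the Rademacher–Menshov inequality.

**Lemma A.3.** *If $A_1\subset A_2\subset\cdots$ and the sets $B_1,B_2,\dots$ are disjoint, then $\sum_t|G(A_t,B_t)|\le n\|G\|(1+\log_2n)$.*

*Proof.* Order the observations so that every $A_t$ is an initial segment. By binary expansion, $A_t$ is a disjoint union of dyadic intervals, at most one of each length. Fix a length. For an interval $I$ of that length, let $J(I)$ be the union of those $B_t$ for which $A_t$ uses $I$. The sum of $|G(I,B_t)|$ over these $t$ is at most $\|G\|\sqrt{n_In_{J(I)}}$. The intervals $I$ are disjoint, and so are the sets $J(I)$. By the Cauchy–Schwarz inequality, each length contributes at most $n\|G\|$. ∎

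### A.3 Proof of Theorem 3.3

It suffices to prove convergence along an arbitrary sequence of data sets satisfying the bound in Lemma A.2. Put $\varepsilon=\tau\sqrt n$, so that $\varepsilon\ge n^{-1/2}$ and $\varepsilon\log n\to0$. Let $m_A=n_A/n$.

When $w$ and $V_j$ are applied to sets of observations, we evaluate them at the compositions of those sets, using the parameters $\sigma_{i,d}$ and $(n/\Delta_\Sigma)^{1/2}\boldsymbol\mu_i$. By (A-iii), using these parameters instead of their limits changes the values by $o(1)$, uniformly.

**Step 1: identities.** We have $W(A,B)=z^T\Gamma z$ for the unit vector $z$ proportional to $1_A/n_A-1_B/n_B$. Hence

$$|W(A,B)-w(A,B)|\le\tau\sqrt{n_A+n_B}\le\varepsilon.\tag{A.2}$$

Define $\psi_A(h)=\Gamma(A,A)/n_A-h$. Direct calculation gives

$$\psi_A(h)=\sigma_{j,d}-h-V_j(A)/m_A+G(A,A)/n_A,\tag{A.3}$$

$$(n_A+n_B)\{W(A,B)-h\}=n_B\psi_A(h)+n_A\psi_B(h)-2\Gamma(A,B).\tag{A.4}$$

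If $A$ and $B$ merge at height $h$, then (A.4) yields

$$\psi_{A\cup B}(h)=\psi_A(h)+\psi_B(h).\tag{A.5}$$

Finally, $\Gamma(A,B)=G(A,B)$ whenever $B\subset X_j$ is disjoint from $A$.

**Step 2: the induction.** We follow the finitely many changes of $\mathcal L_h$. For $h<0$, the conclusion follows from (A.2).

Suppose that it holds at the left end of a closed interval containing no $\sigma_j$. A single point of $X_l$ has $W\ge\sigma_l-o(1)$ with every cluster of mass bounded below. Single points of $X_l$ and $X_{l'}$ have $W\ge\min(\sigma_l,\sigma_{l'})-o(1)$. So the single points stay single throughout the interval. The remaining clusters follow (R1), by (A.2) and the absence of ties.

It remains to pass a value $\sigma_j$. Write $\sigma=\sigma_{j,d}$. Start at a fixed height slightly below $\sigma_j$, where the members $a_i$ of the list have pairwise $w>\sigma_j$. Call the corresponding clusters $C_i$ *cores*, and keep these names when they absorb subsets of $X_j$. Call a cluster contained in $X_j$ *free*.

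The *phase* is the maximal initial sequence of subsequent merges that have height at most $\sigma+\varepsilon$ and join a free cluster to a free cluster or a core. By (2.3) and (A.2), all linkage values at its start exceed $\sigma-2\varepsilon$ for large $n$. By (2.1), this remains true afterwards.

During the phase and at its end, every point of $X_l$ with $l>j$ has $W\ge(\sigma_j+\sigma_{j+1})/2-o(1)$ with every other cluster. The numbers $V^{(i)}=V_j(C_i)$ are constant during the phase and converge to $V_j(a_i)$. Let $m_i$ be the current mass of $C_i$, with initial value $m_i^0$ and final value $m_i^1$. These masses are bounded away from zero.

We show that, at the end of the phase, the cores and free clusters converge to the list prescribed by (R2) or (R3). By Lemma A.1 and (A.2), the next merge then lies above $\sigma_j$ by a fixed amount. This will complete the induction.

**Step 3: some $V_j(a_i)$ is positive.** Say that $V_j(a_1)>0$. Every free cluster $B$ satisfies

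$$\sigma-2\varepsilon\le W(C_1,B)\le\sigma-m_BV^{(1)}+\varepsilon.\tag{A.6}$$

Thus $m_B=O(\varepsilon)$.

Put $\pi_i=V^{(i)}/m_i^2$ and $\pi^*=\max_i\pi_i$. The number $\pi^*$ never increases, and is bounded away from 0 and $\infty$. Suppose that $C_i$ absorbs $B$ at height $h$. By (A.4), the expression

$$\frac{m_B}{m_l}\psi_{C_l}(h)+\psi_B(h)-\frac{2G(C_l,B)}{n_{C_l}}$$

is zero for $l=i$ and nonnegative for every $l$. By (A.3), $\psi_{C_l}(h)/m_l=-\pi_l+O(\varepsilon)$. Comparing $i$ with an index attaining $\pi^*$ gives

$$m_B(\pi^*-\pi_i)\le O(\varepsilon)\,m_B+O(1/n)\sum_l|G(C_l,B)|,$$

where all quantities are evaluated just before the absorption. Each core increases with time, and the absorbed sets are disjoint. Lemma A.3 therefore gives

$$\sum_{\text{absorptions}}m_B(\pi^*-\pi_i)=O(\varepsilon\log n)=o(1).\tag{A.7}$$

Let $\theta^{-2}$ be the final value of $\pi^*$, and put $y_i=\max\{m_i^0,\theta\sqrt{(V^{(i)})^+}\}$. By the definition of $\pi^*$, we have $y_i\le m_i^1\le1$. Fix $\zeta>0$. Whenever $m_i\ge y_i+\zeta$,

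$$\pi^*-\pi_i\ge\theta^{-2}\{1-y_i^2/(y_i+\zeta)^2\},$$

which is bounded away from zero. All terms in (A.7) are nonnegative, so $C_i$ absorbs only $o(1)$ mass at such times. The absorption that crosses $y_i+\zeta$ has mass $O(\varepsilon)$. Since $\zeta$ is arbitrary, $m_i^1=y_i+o(1)$.

Lemma A.1 and (A.2) now show that, at the end of the phase, any two cores have linkage above $\sigma_j$ by a fixed amount. If a free cluster remained, (A.6) would force another merge of height at most $\sigma+\varepsilon$. That merge would extend the phase, contrary to maximality.

Hence all of $X_j$ has been absorbed, and $\sum_i(y_i-m_i^0)\to p_j$. So $\theta$ converges to the value in (R3). Since every free cluster had mass $O(\varepsilon)$, this also proves the last assertion of the theorem.

**Step 4: every $V_j(a_i)$ is negative.** Let $\alpha$ be the total mass absorbed by the cores during the phase. We claim that $\alpha\to0$. This is trivial if there are no cores. Otherwise, choose a constant $c>0$ such that $V^{(i)}\le-2c$ for all $i$ and large $n$.

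Let $h_0=\sigma-2\varepsilon$, and let $h_1$ be the last height of the phase, or $h_0$ if the phase is empty. For an absorbed cluster $B$, let $h_B$ be the height of its absorption. Applying (A.5) and (A.3) to each core gives

$$\sum_{B\text{ absorbed}}\psi_B(h_B)=\sum_iV^{(i)}\Big(\frac1{m_i^0}-\frac1{m_i^1}\Big)+O(\varepsilon)\le-2c\alpha+O(\varepsilon).$$

For free $B$, put $\chi_B(h)=\psi_B(h)+cm_B$. It follows that $\sum_{B\text{ absorbed}}\chi_B(h_B)^-\ge c\alpha-O(\varepsilon)$.

Consider the sum of $\chi_B(h)^-$ over the current free clusters. It vanishes at $h_0$, by (A.3). It does not increase when two free clusters merge, by (A.5), and it drops by $\chi_B(h_B)^-$ when $B$ is absorbed. Between merges it grows at rate $N(h)$, the number of free clusters with $\chi_B(h)<0$. Therefore

$$c\alpha\le\int_{h_0}^{h_1}N(h)\,dh+O(\varepsilon).\tag{A.8}$$

For $b=1,2,4,\dots$, let $N_b=N_b(h)$ count those clusters that also satisfy $b\le n_B<2b$. Suppose that $N_b\ge2$, and let $U$ be their union. Any two of them have $W(B,B')\ge h$, so (A.4) gives $G(B,B')\le-cb^2/n$. Summing over ordered pairs and using Lemma A.2,

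$$N_b(N_b-1)\frac{cb^2}{n}\le\sum_BG(B,B)-G(U,U)\le2\tau(2bN_b)^{3/2}.$$

Thus $N_b=O(n^2\tau^2/b)$.

Moreover, $N_b\ge2$ is possible only when $|h-\sigma|\le2\tau\sqrt b$. The upper bound on $h$ follows from $h\le W(B,B')$ and (A.2). The lower bound follows from $\psi_B(h)<0$ and (A.3). Consequently

$$\int_{h_0}^{h_1}N_b(h)\,dh\le3\varepsilon+O(n^2\tau^3/\sqrt b).$$

Summing over $b$ in (A.8) gives $\alpha=O(\varepsilon\log n+n^2\tau^3)=o(1)$.

At the end of the phase, any two cores therefore still have linkage above $\sigma_j$ by a fixed amount. Two free clusters would have linkage at most $\sigma+\varepsilon$, so the phase could be extended. Hence exactly one free cluster remains, and its mass tends to $p_j$. This is (R2). ∎

### A.4 Proof of Corollary 3.4

Any parameters $\sigma_j,\nu_j$ are realized by the populations $N(\sqrt{d/n}\,\nu_j,(1+\sigma_j)\boldsymbol I_d)$, with $\mathbb R^q$ embedded in $\mathbb R^d$ and $n^{4/3}\log n=o(d)$. It therefore suffices to study the list.

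(1) Just before $\sigma_j$, all pairs of members have $w>\sigma_j$. By (2.2), the vectors $S_j(a)$ of the members with $V_j(a)>0$ have pairwise negative inner products. There are at most $q+1$ such vectors in $\mathbb R^q$.

For sharpness, take $k=q+2$, all $p_i=1/k$, and unit vectors $z_1,\dots,z_{q+1}$ with pairwise inner products $-1/q$. Set $\nu_k=0$ and $\nu_i=\sqrt{k(1-\sigma_i-\zeta)}\,z_i$ for $i<k$. Then $V_k(p_ie_i)=\zeta/k$. For small $\zeta>0$, (2.2) gives $w(p_ie_i,p_le_l)>1$ for $i<l<k$. By (2.3), the first $q+1$ populations enter through (R2). They stay separate up to height 1, where they receive equal shares of the last population.

(2) Write $S(a;\nu)$ and $V(a;\nu,\sigma)$ for $S_j(a)$ and $V_j(a)$ with an arbitrary reference point $(\nu,\sigma)\in\mathbb R^r\times\mathbb R$ in place of $(\nu_j,\sigma_j)$. Identity (2.2) remains valid, and the gradient of $V$ in $\nu$ is $2S$. We may ignore the normalization $\sigma_k=1$, since dividing every $\sigma_j$ by $\sigma_k$ and every $\nu_j$ by $\sqrt{\sigma_k}$ only rescales heights.

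We choose the parameters by induction on $j\ge r$. Let $b_1,\dots,b_r$ be the target compositions truncated to their first $j$ coordinates. We maintain two properties.

- No tie has occurred, and the list just above $\sigma_j$ is $\{b_1,\dots,b_r\}$.
- There is $(\nu,\sigma)$ with $\sigma\ge\sigma_j$ such that all $V(b_i;\nu,\sigma)$ vanish, the vectors $S(b_i;\nu)$ are linearly independent, and $w(b_i,b_l)>\sigma$ for $i\ne l$.

For $j=r$, take $0=\sigma_1<\dots<\sigma_r<1$ and $(\nu,\sigma)=(0,1)$. Put $\nu_i=\sqrt{(1-\sigma_i)/p_i}\,z_i$, where the $z_i$ are linearly independent unit vectors with pairwise negative inner products. Both properties follow from (2.2) and (2.3).

For the inductive step, use the implicit function theorem to increase $\sigma$ slightly and adjust $\nu$, preserving the second property. Set $\sigma_{j+1}=\sigma$. For small $\zeta>0$, the inverse function theorem gives a point $\nu_{j+1}$, tending to $\nu$ as $\zeta\to0$, with

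$$V(b_i;\nu_{j+1},\sigma)=\zeta\,(|b_i|+t_{i,j+1})^2,\qquad i=1,\dots,r.$$

Rule (R3) then has $\theta=\zeta^{-1/2}$ and produces $b_i'=b_i+t_{i,j+1}e_{j+1}$. Lemma A.1 gives $w(b_i',b_l')>\sigma$.

At $\zeta=0$, we would have $V(b_i';\nu,\sigma)=0$ and $S(b_i';\nu)=S(b_i;\nu)$. So, for small $\zeta$, the implicit function theorem supplies a common zero of the functions $V(b_i';\cdot,\sigma)$ at which their gradients are linearly independent. Both properties hold for $j+1$. ∎

## References

[1] Balinski, M.L., Young, H.P. (1982). *Fair Representation: Meeting the Ideal of One Man, One Vote*. Yale University Press.

[2] Borysov, P., Hannig, J., Marron, J.S. (2014). Asymptotics of hierarchical clustering for growing dimension. *Journal of Multivariate Analysis*, 124, 465–479.

[3] Egashira, K., Yata, K., Aoshima, M. Hierarchical clustering and its asymptotic behaviors in high-dimensional settings. Extended abstract, University of Tsukuba.

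[4] Egashira, K., Yata, K., Aoshima, M. (2024). Asymptotic properties of hierarchical clustering in high-dimensional settings. *Journal of Multivariate Analysis*, 199, 105251.

[5] Hall, P., Marron, J.S., Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, 67, 427–444.

[6] Huntington, E.V. (1928). The apportionment of representatives in Congress. *Transactions of the American Mathematical Society*, 30, 85–110.

[7] Kimes, P.K., Liu, Y., Hayes, D.N., Marron, J.S. (2017). Statistical significance for hierarchical clustering. *Biometrics*, 73, 811–821.

[8] Lance, G.N., Williams, W.T. (1967). A general theory of classificatory sorting strategies: 1. Hierarchical systems. *The Computer Journal*, 9, 373–380.

[9] Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 1302–1338.

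[10] Sarkar, S., Ghosh, A.K. (2016). On perfect clustering of high dimension, low sample size data. arXiv:1612.09121.

[11] Terada, Y. (2013). Clustering for high-dimension, low-sample size data using distance vectors. arXiv:1312.3386.

[12] Ward, J.H. (1963). Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58, 236–244.

[13] Wright, T. (2012). The equivalence of Neyman optimum allocation for sampling and equal proportions for apportioning the U.S. House of Representatives. *The American Statistician*, 66, 217–224.
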